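\documentclass{article}
\usepackage{times}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Exact Message Complexity of Parallel Speedup\\ for Nonconvex Finite Sums in Data-Parallel Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extra workers shorten the computation in a data-parallel network, but they have to be coordinated.
We determine how much coordination is needed for the nonconvex composite problem solved by LPC-SVRG (Yu, Wu and Huang, 2019), in which $N$ workers share $n$ smooth components in dimension $d$.
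Let $K=L\Delta/\epsilon$.
For every attainable parallel time $T$, our low-precision algorithm XLPC-SVRG finds an $\epsilon$-accurate solution in time $O(T)$ with
\[
O\Big(\frac nT+\frac{K^2}{T}\log_+\frac{K\min\{K,\sqrt n\}}{T}\Big)
\]
messages.
When $d\ge N\,\mathrm{polylog}(nNK)$ and $T$ is a constant factor below the single-machine time, we prove that this is optimal up to a universal constant among all randomized algorithms, even with messages of unlimited length.
In particular, the logarithm is necessary.
The same run uses an optimal number of gradients and rounds up to constants, and an optimal number of bits up to logarithmic factors.
For $N\le\sqrt n\le K$, linear speedup takes $\Theta(NK\log N/\sqrt n)$ messages.
LPC-SVRG sends order $NK$ messages and is slower by a factor $n^{1/6}$, and the best local-update methods send order $N^2K/\sqrt n$.
\end{abstract}

\section{INTRODUCTION}
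Large training problems are usually spread over many workers.
In a data-parallel network each worker evaluates gradients on its own mini-batch, and the results are combined before the model moves.
The computing time falls with the number of workers while the traffic grows, and at some point the traffic dominates.

One remedy is to shorten each message.
Yu, Wu and Huang \cite{yu} combined variance reduction with clipped low-precision gradients in LPC-SVRG.
Their main result \cite[Theorem 2]{yu} shows that, on nonconvex composite problems, logarithmically many bits per coordinate preserve the rate of proximal SVRG.
A second remedy is to take many local steps between synchronizations \cite{murata,patel}.
In both cases a synchronization involves all $N$ workers.
We show that most of these contacts can be dropped, and we find how many must remain.

\medskip\noindent\textbf{Contribution.}
The problem is the one studied in \cite{yu}:
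\begin{equation}\label{eq:problem}
\min_{x\in\R^d}P(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x).
\end{equation}
Each $f_i$ is $L$-smooth and may be nonconvex, $h$ is convex, and every worker can read every component.
For an initial gap $\Delta$, an accuracy $\epsilon$ and a parallel time $T$, put
\begin{equation}\label{eq:K}
K=\frac{L\Delta}{\epsilon},\qquad T_{\min}=K+\frac{n+\sqrt nK}{N},\qquad
\Lambda=\log_+\frac{K\min\{K,\sqrt n\}}{T}.
\end{equation}

\noindent(1) For every $T\ge T_{\min}$, XLPC-SVRG runs in time $O(T)$ with $O(n+\sqrt nK)$ gradients, $O(1+K^2/T)$ rounds and $O((n+K^2\Lambda)/T)$ low-precision messages (Theorem~\ref{thm:upper}).
Table~\ref{tab} compares it with earlier methods.

\smallskip\noindent(2) The threshold $T_{\min}$ and these three costs are optimal up to universal constants (Theorem~\ref{thm:lower}).
The lower bounds make no span, zero-respecting or compressor assumption.

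\smallskip\noindent(3) The optimal number of bits is $d(n+K^2)/T$ up to logarithmic factors, and this holds already in polylogarithmic dimension.

\begin{table}[t]
\centering\small
\caption{Orders of cost for $2\le N\le\sqrt n\le K$, summed over all links and both directions. The first three rows specialize the cited guarantees to shared data and a parameter server. Only the last column hides logarithms and word lengths. The last row concerns time $O(\sqrt nK/N)$ and large $N$.}\label{tab}
\smallskip
\begin{tabular}{lccccc}
\toprule
Method & $h\ne0$ & Time & Rounds & Messages & Bits\\
\midrule
LPC-SVRG \cite{yu} & Yes & $n^{2/3}K/N$ & $K$ & $NK$ & $dNK$\\
Mini-batch ProxSARAH \cite{pham} & Yes & $\sqrt nK/N$ & $K$ & $NK$ & $dNK$\\
BVR-L-SGD \cite{murata} & No & $\sqrt nK/N$ & $NK/\sqrt n$ & $N^2K/\sqrt n$ & $dN^2K/\sqrt n$\\
XLPC-SVRG & Yes & $\sqrt nK/N$ & $NK/\sqrt n$ & $NK\log N/\sqrt n$ & $dNK/\sqrt n$\\
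\midrule
Lower bound & & $\sqrt nK/N$ & $NK/\sqrt n$ & $NK\log N/\sqrt n$ & $dNK/\sqrt n$\\
\bottomrule
\end{tabular}
\end{table}

\section{RELATED WORK}
\textbf{Gradient compression.}
\cite{qsgd} analyzed stochastic quantization with Elias coding, and \cite{yu,horvath} combined quantization with variance reduction.
MARINA \cite{marina} and DASHA \cite{dasha} compress gradient differences and save a factor of up to $\sqrt N$ on the uplink.
\cite{gruntkowska,begunov} compress the downlink as well.
Several of these methods allow heterogeneous data, whereas ours relies on the shared data access of \cite{yu}.

\medskip\noindent\textbf{Variance reduction and local steps.}
SPIDER \cite{spider} and PAGE \cite{page} need $O(n+\sqrt nK)$ gradients, and \cite{pham} covers composite objectives.
\cite{sharma} gave a parallel version of SPIDER.
BVR-L-SGD \cite{murata} and CE-LSGD \cite{patel} save rounds by letting one worker take many steps alone; for $h=0$ and $K\ge\sqrt n$ our round count is that of \cite{murata}.
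We use this idea, the bounded steps of SPIDER, and the nested reference points of SNVRG \cite{snvrg}, which are a form of multilevel Monte Carlo \cite{giles}.

\medskip\noindent\textbf{Lower bounds.}
Chains of hidden directions underlie the oracle bounds of \cite{carmon,arjevani}.
Peng, Tang and Jia \cite{peng} proved the single-machine bound $\Omega(n+\sqrt nK)$ for individually smooth components by spreading each hidden direction weakly over all components.
We use a Gaussian form of that device.
The bound $\Omega(K)$ is now known even in fixed dimension \cite{ou,seven}.
In the distributed setting, \cite{patel} bounds the rounds of zero-respecting methods, and \cite{huang,tyurin} treat zero-respecting methods with particular compressors.
The closest of these is \cite{tyurin}, which limits the joint scaling of computation and communication for identical workers that use random sparsification.

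\medskip\noindent
The new elements here are:
(1) linearly extrapolated control variates, which let all levels share one variance budget;
(2) a message lower bound that adds up over time scales and gives the exact logarithm;
(3) a hard function on which the bits of arbitrary encodings can be counted.

\section{PRELIMINARY}
\subsection{Data-Parallel Network}
There are $N$ workers with shared randomness.
They know $h$, the starting point $x_0$ and all numerical parameters.
Time is divided into \emph{slots} $1,\dots,T$.
In a slot each worker may make one query $(i,x)$ and receive $f_i(x)$ and $\nabla f_i(x)$.
Other computation is free.

Slot $t$ is followed by communication \emph{phase} $t$, which consists of a finite number of steps.
In each step a worker may send messages, choosing their recipients and contents from what it has seen.
A message has one recipient and may have any length.
Worker $1$ produces the output after phase $T$.
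Strategies are measurable and are defined on all possible views.

We measure the \emph{time} $T\ge1$, the \emph{work} $W\ge1$ (a bound on the number of queries), the number $R$ of \emph{rounds} (phases in which something is sent), and the number $M$ of \emph{messages}.
All costs are worst-case.

For lower bounds on the number $B$ of \emph{bits} we use the standard blackboard model.
Bits are written one at a time and are seen by everyone.
The board, the phase number and the shared randomness determine whether the phase ends and, if not, who writes next.
Every algorithm with a fixed schedule and fixed message lengths, including ours, is a blackboard algorithm with the same number of bits.

\subsection{Low-Precision Representation and Quantization}
Let $Q_\delta$ round each coordinate to a nearest multiple of $\delta$, so that $\|Q_\delta(x)-x\|\le\delta\sqrt d/2$.
As in \cite{qsgd}, the resulting integers are sent in an Elias code.

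\begin{lemma}\label{lem:code}
If $A$ is known to both parties, any $z\in\Z^d$ with $\|z\|\le A\sqrt d$ can be sent in a message of fixed length $O(d\log(2+A))$.
\end{lemma}

\noindent
Indeed, coordinate $k$ costs $O(\log(2+|z_k|))$ bits.
Concavity and $\|z\|_1\le Ad$ bound the sum, and we pad to that length.

\subsection{Notation}
Norms are Euclidean, logarithms have base $2$, and $\log_+=\max\{\log,0\}$.
Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.
We write $\prox_{\eta h}(x)$ for the minimizer of $h(y)+\|y-x\|^2/(2\eta)$, and $\partial P=\nabla f+\partial h$.

\medskip\noindent\textbf{Convergence metric.}
The gradient mapping is $G_\eta(x)=[x-\prox_{\eta h}(x-\eta\nabla f(x))]/\eta$.
Following \cite{yu}, a random point $x$ is \emph{$\epsilon$-accurate} if $\E\|G_\eta(x)\|^2\le\epsilon$.
Our guarantee holds for all $\eta>0$ at once.
For $h=0$ we have $G_\eta=\nabla f$.

\subsection{Assumption}
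\begin{assumption}\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz on $\R^d$.
\end{assumption}
\begin{assumption}\label{as:gap}
The function $h$ is proper, closed and convex, and $P(x_0)-\inf P\le\Delta$.
\end{assumption}

\noindent
To count the bits of the first round we also use a known bound $\Gamma\ge\|\nabla f(x_0)\|$.
It enters only through a logarithm and affects no other cost.
If $h=0$, then $\Gamma=\sqrt{2L\Delta}$ is always valid.

\section{LOW-PRECISION SVRG WITH MULTILEVEL EXTRAPOLATION}
In XLPC-SVRG (Algorithm~\ref{alg}), worker $1$ is the \emph{leader} and makes all updates.
The other workers form teams that correct its gradient estimate in the background.
A team that is twice as large is contacted half as often.
Given $K\ge1$ and an integer $T\ge T_{\min}$, set
\[
\xi=\frac{\sqrt\epsilon}{1500},\qquad I=2\Big\lceil\frac{L\Delta}{2\xi^2}\Big\rceil,\qquad J=\lceil\log\sqrt n\rceil,\qquad
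\delta_x=\frac{\xi}{L\sqrt d},\qquad\delta=\frac{\xi}{4n\sqrt d},
\]
and let $\tau$ be the power of two in $[8T/K,16T/K)$.
The number of iterations is $I=O(K)$.

\subsection{Extrapolated Control Variates with Clipping}
We clip each step to length $\xi/L$ and evaluate gradients at the rounded points $\hat x_t=x_0+Q_{\delta_x}(x_t-x_0)$.
Put $\hat x_t=x_0$ for $t<0$, and define $g_i(t)=\nabla f_i(\hat x_t)$ and $\bar g(t)=\nabla f(\hat x_t)$.
Then
\begin{equation}\label{eq:lip}
\|\hat x_t-x_t\|\le\frac{\xi}{2L},\qquad\|g_i(t+1)-g_i(t)\|\le2\xi .
\end{equation}
SVRG predicts a gradient by its value at one reference point.
We predict it by the line through two.
For a sequence $g:\Z\to\R^d$, with $k=2^j$ and $q=\lfloor t/k\rfloor$, let
\[
\Pi_jg(t)=g\big((q-1)k\big)+\Big(\frac tk-q+1\Big)\Big[g\big((q-1)k\big)-g\big((q-2)k\big)\Big].
\]
Before rounding, our estimator is
\begin{equation}\label{eq:est}
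u_t=\Pi_J\bar g(t)+\sum_{j=0}^{J-1}\frac1{4^j}\sum_{i\in\mathcal I_{j,\lfloor t/2^j\rfloor}}(\Pi_j-\Pi_{j+1})g_i(t),
\end{equation}
where each $\mathcal I_{j,q}$ consists of $4^j$ independent uniform indices.

On the block $q2^j\le t<(q+1)2^j$, the level-$j$ term is affine in $t$.
It involves only the five points $\hat x_{(q-5)2^j},\dots,\hat x_{(q-1)2^j}$, so it can be computed during the preceding block.
We call this computation \emph{job} $(j,q)$.
It starts at iteration $(q-1)2^j$, when its indices are drawn, and it is due at iteration $q2^j$.
The top-level job $(J,q)$ has the same timing and computes $\bar g((q-1)2^J)-\bar g(0)$ from all $n$ components.
Only jobs with $q\ge2$ and $q2^j<I$ are run, since those with $q\le1$ would return zero.

\begin{algorithm}[t]
\caption{Extrapolated low-precision SVRG with clipping: \textbf{XLPC-SVRG} (leader)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0$, $L$, $\Delta$, $\epsilon$, $T$;
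\STATE \textbf{Communication step 1:} obtain a rounded copy of $\nabla f(x_0)$;
\FOR{$t=0,\dots,I-1$}
\STATE \textbf{Communication step 2:} collect the jobs due at $t$, and send $\hat x_t$ to the teams whose jobs start at $t$;
\STATE form $v_t$ by evaluating \eqref{eq:est} with the rounded replies;
\STATE $y_t=\prox_{h/L}(x_t-v_t/L)$ and $\gamma_t=L\|y_t-x_t\|$;
\STATE \textbf{Clipping step:} $x_{t+1}=x_t+\lambda_t(y_t-x_t)$, where $\lambda_t=\xi/\max\{\xi,\gamma_t\}$;
\ENDFOR
\STATE \textbf{Output:} $x_{out}=y_t$, with $t$ uniform among the $I/2$ indices of smallest $\gamma_t$.
\end{algorithmic}
\end{algorithm}

\subsection{Communication Scheme and Complexities}
\noindent\textbf{(a.) Initial gradient.}
The components are split among $\lceil n/T\rceil$ workers, including the leader, with at most $T$ each.
Each worker applies $Q_\delta$ to its part of the sum $\frac1n\sum_i\nabla f_i(x_0)$.
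In units of $\delta$, every coordinate of the rounded total has magnitude at most $\Gamma/\delta+n$.
The workers send their integers modulo a power of two that exceeds twice this bound, and the leader recovers the rounded total exactly.
Modular quantization also appears in \cite{moniqua}.

\medskip\noindent\textbf{(b.) Teams.}
The leader runs the levels with $2^j\le\tau$ itself.
Every other level $j\le J$ has its own team of $2^j/\tau$ \emph{helpers}, each of which handles at most $\tau2^j$ indices of a job.
A new point is sent to each helper as the increment $\hat x_t-\hat x_{t-2^j}$.
Every iteration lasts $10\tau$ slots.

\medskip\noindent\textbf{(c.) Replies.}
For $j<J$, a helper evaluates its part of the level-$j$ term at the first and last $t$ of the block, applies $Q_\delta$, and sends both vectors.
The leader interpolates between them.
For $j=J$, each helper keeps a fixed set of components.
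It rounds its part of the job and sends the difference from its previous rounded part, so rounding errors do not accumulate.

\begin{lemma}\label{lem:cost}
Under Assumption~\ref{as:smooth}, this scheme uses at most $N$ workers, finishes every job on time, and ensures $\|v_t-u_t\|\le\xi/2$.
On every run it takes time $O(T)$, and
\begin{equation}\label{eq:costs}
\begin{gathered}
W=O(n+\sqrt nK),\qquad R=O\Big(1+\frac{K^2}T\Big),\qquad M=O\Big(\frac{n+K^2\Lambda}{T}\Big),\\
B=O\Big(\frac dT\Big[n\log\Big(2dn+\frac{\Gamma^2}\epsilon\Big)+K^2\Lambda\log(2n)\Big]\Big).
\end{gathered}
\end{equation}
\end{lemma}

\subsection{Theoretical Analysis}
The analysis rests on a deterministic inequality.
It is a discrete, one-sided square-function estimate of the kind known from Littlewood--Paley theory and Dorronsoro's theorem \cite{dorronsoro}.
We prove it directly.

\begin{lemma}\label{lem:square}
If $g:\Z\to\R^d$ has finitely many nonzero increments, then
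\[
\sum_{j\ge0}\frac1{4^j}\sum_{t\in\Z}\|(\Pi_j-\Pi_{j+1})g(t)\|^2\le4300\sum_{t\in\Z}\|g(t+1)-g(t)\|^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:var}
Under Assumption~\ref{as:smooth}, $\frac1I\sum_{t=0}^{I-1}\E\|v_t-\nabla f(x_t)\|^2\le(140\,\xi)^2$.
\end{lemma}

\noindent\emph{Remarks.}
The bound does not depend on the number of levels.
With the constant predictors of SVRG, a sequence that grows linearly makes every level contribute as much as the right-hand side of Lemma~\ref{lem:square}, up to a constant.
Extrapolation cancels linear growth and charges each level only for the bending at its own scale.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:smooth} and \ref{as:gap} hold, let $K\ge1$, and let $T\ge T_{\min}$ be an integer.
Then Algorithm~\ref{alg} runs in time $O(T)$ with the costs \eqref{eq:costs}, and for every $\eta>0$,
\[
\E\|G_\eta(x_{out})\|^2\le\E\dist\big(0,\partial P(x_{out})\big)^2\le\epsilon .
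\]
\end{theorem}

\noindent
Here $\Lambda\le\log N$.
Unlike \cite[Theorem 2]{yu}, the statement has no condition on the number of clipped coordinates.
For $T\ge n+\sqrt nK$ the algorithm sends nothing.

\section{MATCHING LOWER BOUNDS}
The next theorem shows that the costs above cannot be reduced, even for $h=0$.

\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ with the following property.
Let $K\ge C$ and $d\ge C\log^2(nNK)$.
Suppose that a randomized algorithm returns an $\epsilon$-accurate point on every instance with $h=0$ that satisfies Assumptions~\ref{as:smooth} and \ref{as:gap}. Then
\begin{itemize}
\item[(i)] $W\ge c(n+\sqrt nK)$ and $T\ge c\,T_{\min}$.
\end{itemize}
If $T\le c(n+\sqrt nK)$, then also
\begin{itemize}
\item[(ii)] $R\ge c(1+K^2/T)$;
\item[(iii)] $B\ge c\,d(n+K^2)/T$ in the blackboard model;
\item[(iv)] $M\ge c(n+K^2\Lambda)/T$, provided that $d\ge CN\log^3(nNK)$.
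\end{itemize}
\end{theorem}

\begin{corollary}
Fix a sufficiently large constant $a$.
Let $N$ be large in terms of $a$, with $N\le\sqrt n\le K$ and $d\ge CN\log^3(nNK)$.
Among $\epsilon$-accurate algorithms with time at most $a\sqrt nK/N$, the least number of messages is $\Theta(NK\log N/\sqrt n)$ and the least number of rounds is $\Theta(NK/\sqrt n)$, with constants depending only on $a$.
XLPC-SVRG attains both.
\end{corollary}

\noindent
The corollary follows from the two theorems because, in this range, $T_{\min}\le3\sqrt nK/N$ and $\Lambda=\Theta(\log N)$.

\medskip\noindent\emph{Remarks.}
The logarithm in (iv) arises as follows.
The hard instance is a direct sum of chains, one for each time scale.
Dividing both $\Delta$ and $\epsilon$ among the chains leaves $K$ unchanged, so each chain is as hard as a whole instance.
To help with a chain, a worker must hear its current position, compute for a while, and report before the chain has moved on.
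A very short interval between two contacts yields few gradients, and a very long one yields outdated gradients.
Each interval is therefore fully useful at only a constant number of scales.
This way of charging is reminiscent of the information-transfer method for dynamic data structures \cite{patrascu}.

\section{CONCLUSION}
For the problem and network model of LPC-SVRG, we have determined the optimal time, work, rounds and messages up to universal constants, under the dimension conditions of Theorem~\ref{thm:lower}.
One low-precision algorithm attains all four together.
Our bounds on bits still differ by logarithmic factors, and we do not know whether $\Lambda$ is necessary for bits as it is for messages.
The results are theoretical: we have not optimized the constants or run experiments.

\clearpage
\section*{Supplementary Materials}

\section{Proof of the Variance Bound}
\begin{proof}[Proof of Lemma~\ref{lem:square}]
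Fix $j$ and $k=2^j$.
Put $d_q=g(qk)-g((q-1)k)$, $s_q=d_q-d_{q-1}$, and $A_j^2=k^{-1}\sum_q\|s_q\|^2$.
Let $q=\lfloor t/k\rfloor$ and $\theta=t/k-q+1\in[1,2)$.
The line defining $\Pi_{j+1}g(t)$ uses the nodes $(q-4)k,(q-2)k$ if $q$ is even, and $(q-5)k,(q-3)k$ if $q$ is odd.
Subtracting it from the line defining $\Pi_jg(t)$ gives
\begin{equation}\label{eq:second}
(\Pi_j-\Pi_{j+1})g(t)=
\begin{cases}
(\theta+1)(s_{q-1}+s_{q-2}/2),&q\text{ even},\\
(\theta+1)s_{q-1}+(\theta+2)(s_{q-2}+s_{q-3}/2),&q\text{ odd}.
\end{cases}
\end{equation}
The coefficients of $s_{q-1},s_{q-2},s_{q-3}$ are at most $3,4,2$.
By Cauchy--Schwarz, the squared norm is at most $29(\|s_{q-1}\|^2+\|s_{q-2}\|^2+\|s_{q-3}\|^2)$.
Each $q$ occurs for $k$ values of $t$, so level $j$ contributes at most $87A_j^2$.

Let $D(t)=g(t+1)-g(t)$, viewed as an element of $\ell_2(\Z;\R^d)$.
Let $E_j$ average over the blocks $[qk,(q+1)k)$, and let $(V_jD)(t)=D(t-k)$.
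Then $A_j=\|(\Id-V_j)E_jD\|$.
The sequence $(\Id-V_j)E_{j+1}D$ equals $(\Id-V_{j+1})E_{j+1}D$ on the first half of each block of length $2k$, and vanishes on the second half.
Its norm is therefore $A_{j+1}/\sqrt2$.
With $b_j=\|(E_j-E_{j+1})D\|$ we obtain
\[
A_j\le A_{j+1}/\sqrt2+2b_j .
\]
Since $A_j\le2\|D\|$ for all $j$, iteration gives $A_j\le2\sum_{l\ge0}2^{-l/2}b_{j+l}$.
The $E_j$ are nested orthogonal projections, so $\sum_jb_j^2\le\|D\|^2$.
Minkowski's inequality yields $(\sum_jA_j^2)^{1/2}\le2(1-2^{-1/2})^{-1}\|D\|\le7\|D\|$.
Finally, $87\cdot49\le4300$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Fix $t$, and let $\zeta_{j,t}$ be the level-$j$ term of \eqref{eq:est} minus $(\Pi_j-\Pi_{j+1})\bar g(t)$.
By telescoping, $u_t-\Pi_0\bar g(t)=\sum_{j<J}\zeta_{j,t}$.

Order all jobs by starting iteration, breaking ties by level.
The points used by a job are determined by earlier jobs, and its indices are fresh.
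Thus $\zeta_{j,t}$ has mean zero given the earlier jobs, and it is determined once its own indices are drawn.
It follows that the $\zeta_{j,t}$ for different $j$ are orthogonal, and
\[
\E\|u_t-\Pi_0\bar g(t)\|^2\le\E\,\frac1n\sum_{i=1}^n\sum_{j<J}\frac1{4^j}\|(\Pi_j-\Pi_{j+1})g_i(t)\|^2 .
\]
Extend $g_i$ as a constant after time $I$, sum over $0\le t<I$, and apply Lemma~\ref{lem:square} on each sample path.
By \eqref{eq:lip}, the sum is at most $4300\cdot4\xi^2I\le(132\,\xi)^2I$.

Since $\Pi_0\bar g(t)=2\bar g(t-1)-\bar g(t-2)$, \eqref{eq:lip} also gives $\|\Pi_0\bar g(t)-\nabla f(x_t)\|\le4\xi+\xi/2$.
Lemma~\ref{lem:cost}, whose proof below is independent of this one, gives $\|v_t-u_t\|\le\xi/2$.
Minkowski's inequality finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}
\begin{proof}[Proof of Lemma~\ref{lem:cost}]
\emph{Workers.}
We have $\lceil n/T\rceil\le N$.
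The number of helpers is less than
\[
2^{J+1}/\tau<4\sqrt n/\tau\le\sqrt nK/(2T)\le\min\{N,\sqrt n\}/2 .
\]

\emph{Time and work.}
A job at level $j$ needs at most $5\cdot4^j$ queries; this includes $j=J$, because $n\le4^J$.
A helper needs at most $5\tau2^j$ slots for a job and has $10\tau2^j$.
The leader needs $\sum_{2^j\le\tau}5\cdot2^j<10\tau$ slots per iteration.
The total time is at most $T+10\tau I=O(T)$.
The work is at most $n+\sum_{j\le J}5\cdot2^jI=O(n+\sqrt nK)$.

\emph{Rounding.}
Each rounded vector has error at most $\delta\sqrt d/2$.
At most $n$ of them enter the initial gradient, which has coefficient $1$ in $v_t$.
The rounded vectors of one helper enter $v_t$ with coefficients of total absolute value at most $1$ if $j<J$, and at most $5$ if $j=J$.
Hence $\|v_t-u_t\|\le(n+5\sqrt n/2)\,\delta\sqrt d/2\le\xi/2$.

\emph{Rounds and messages.}
After the first round, communication occurs only at positive multiples of $\tau$.
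So $R\le1+I/\tau=O(1+K^2/T)$.
The first round has at most $n/T$ messages.
A level with helpers sends at most $2(I/2^j)(2^j/\tau)=O(K^2/T)$ messages, and it sends none unless $\tau<2^j<\min\{2\sqrt n,I\}$.
There are at most $\Lambda$ such levels if $K\ge\sqrt n$, and at most $\Lambda+O(1)$ otherwise.
In the second case the extra $O(K^2/T)$ messages are $O(n/T)$.

\emph{Bits.}
A message of the first round has $O(d\log(2dn+\Gamma^2/\epsilon))$ bits.
In units of $\delta_x$, a model increment has norm at most $(2^j+1)\sqrt d$.
By \eqref{eq:lip} and \eqref{eq:second}, a reply has norm $O(2^j\xi)$, which is $O(n2^j\sqrt d)$ in units of $\delta$.
By Lemma~\ref{lem:code}, both take $O(d\log(2n))$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $e_t=v_t-\nabla f(x_t)$, and put $\bar e=(\frac1I\sum_t\|e_t\|^2)^{1/2}$ and $\bar\gamma=\frac1I\sum_t\gamma_t$.
The definition of $y_t$ gives
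\begin{equation}\label{eq:opt}
L(x_t-y_t)-v_t\in\partial h(y_t),
\end{equation}
so $h(y_t)-h(x_t)+\langle v_t,y_t-x_t\rangle\le-\gamma_t^2/L$.
By smoothness of $f$, convexity of $h$, and $\lambda_t\le1$,
\[
P(x_{t+1})-P(x_t)\le\frac{\lambda_t\gamma_t}{L}\Big(\|e_t\|-\frac{\gamma_t}2\Big)\le\frac\xi L\Big(\|e_t\|-\frac{\gamma_t-\xi}2\Big).
\]
The second inequality uses $\lambda_t\gamma_t=\min\{\gamma_t,\xi\}$ and $\gamma_t\min\{\gamma_t,\xi\}\ge\xi(\gamma_t-\xi)$.
Summing over $t$ and using $I\ge L\Delta/\xi^2$, we get $\bar\gamma\le3\xi+2\bar e$ on every run.

By \eqref{eq:opt}, $\dist(0,\partial P(y_t))\le2\gamma_t+\|e_t\|$.
Each of the $I/2$ candidate indices has $\gamma_t\le2\bar\gamma$, and the mean of $\|e_t\|^2$ over them is at most $2\bar e^2$.
Given the trajectory, the root mean square of $\dist(0,\partial P(x_{out}))$ is thus at most $4\bar\gamma+\sqrt2\,\bar e\le12\xi+10\bar e$.
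Lemma~\ref{lem:var} now gives
\[
\big(\E\dist(0,\partial P(x_{out}))^2\big)^{1/2}\le1412\,\xi\le\sqrt\epsilon .
\]
Finally, if $s\in\partial P(y)$, then $y=\prox_{\eta h}(y-\eta\nabla f(y)+\eta s)$.
The proximal map is nonexpansive, so $\|G_\eta(y)\|\le\|s\|$.
The costs are given by Lemma~\ref{lem:cost}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
We take $x_0=0$ and $h=0$.
A run \emph{succeeds} if $\|\nabla f(x_{out})\|^2\le2\epsilon$.
By Markov's inequality, this has probability at least $1/2$ on every instance that satisfies the assumptions.

We use two facts about $u\sim\mathcal N(\mu,\sigma^2\Id/p)$ in $\R^p$:
\begin{align}
\Pr(\|u-y\|\le1/10)&\le4^{-p}&&\text{for every $y$, if }\sigma^2\ge1/2,\label{eq:ball}\\
\Pr(\|u-\mu\|>2)&\le\mathrm e^{-p/2}&&\text{if }\sigma^2\le1.\label{eq:tail}
\end{align}
The second is Gaussian concentration.
For the first, multiply the maximal density $(p/(2\pi\sigma^2))^{p/2}$ by the volume bound $(2\pi\mathrm e/p)^{p/2}10^{-p}$.

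\subsection{Construction of One Chain}
Let $S$ be a power of two.
The variable $z$ consists of \emph{registers} $z_0\in\R^{p_0}$ and $z_1,\dots,z_{2\log S}\in\R^p$.
Put
\[
r_\ell=2^{\ell/4},\qquad U_\ell(z)=\sum_{k\le\ell}\frac{\|z_k\|^2}{2r_k}.
\]
Fix smooth nonincreasing functions $\phi,\psi:[0,\infty)\to[0,1]$ as follows.
The function $\phi$ equals $1$ on $[0,1/40]$ and $0$ on $[1/20,\infty)$.
The function $\psi$ is constant near $0$, has $\psi'\le-6$ on $[1/40,1/20]$, and vanishes on $[1/10,\infty)$.

Let $\varrho(y)=\chi(\|y\|)y/\|y\|$ with $\varrho(0)=0$, where $\chi$ is smooth, $\chi(s)=s$ on $[0,4]$, $0\le\chi'\le1$, and $\chi$ is constant on $[5,\infty)$.
In every dimension, $\varrho$ is $1$-Lipschitz, has norm at most $5$, and has second derivative of norm $O(1)$.

A \emph{key} in register $\ell$ is a vector $u$ of the same dimension as $z_\ell$.
With $y=z_\ell/r_\ell$, it defines three functions
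\[
\beta=\phi(\|y-u\|),\qquad\omega=\psi(\|y-u\|),\qquad\pi=10+\langle u,\varrho(y)\rangle .
\]
We say that $z$ \emph{touches} the key if $\|y-u\|\le1/10$.
Otherwise $\beta$ and $\omega$ vanish near $z$.

We define pairs $(F,\alpha)$ of functions recursively.
A pair of level $0$ has one key, in register $0$, and equals $(-\pi,\beta)$.
A pair of level $\ell\ge1$ is built from a left pair $(F',\alpha')$ of level $\ell-1$, a new key in register $\ell$, and a right pair $(F'',\alpha'')$.
If $\ell$ is odd, the right pair has level $\ell-1$ and its own keys.
If $\ell$ is even, it is $(0,1)$ and has no keys.
With $\beta,\omega,\pi$ taken from the new key, set
\begin{equation}\label{eq:rec}
F=(1-\beta)(F'-r_\ell\pi\alpha')+\beta(F''-H_\ell)-r_\ell\omega,\qquad\alpha=\beta\alpha''.
\end{equation}
Here $D_0=20$, $H_\ell=D_{\ell-1}+20r_\ell$, and $D_\ell=H_\ell+r_\ell+D_{\ell-1}\mathbf 1[\ell\text{ odd}]$.
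Informally, $\alpha'=1$ signals that the left pair is solved.
Register $\ell$ is then pulled to the new key, where it switches on the right pair.

Order the keys of a pair as left keys, new key, right keys.
The \emph{chain} is $\Phi=F+U_{2\log S}$ for a pair of level $2\log S$.
It has $3S-2$ keys.
Exactly $S$ of them lie in register $0$, and we call these the \emph{main keys}.

We now draw the keys at random and split $\Phi$ into components.
Let $1\le m\le n$ be an integer.
Each main key has $m$ \emph{shares} $Z_1,\dots,Z_m\sim\mathcal N(0,\Id/p_0)$ and equals $m^{-1/2}\sum_aZ_a$.
Every other key is drawn from $\mathcal N(0,\Id/p)$ and is its own single share.
All shares are independent.

Partition $\{1,\dots,n\}$ into $m$ classes of sizes $n_a\ge n/(2m)$.
For $i$ in class $a$, define $\Phi_i$ by replacing each main key, \emph{only inside its function $\pi$}, by $nZ_a/(n_a\sqrt m)$.
The function $\Phi$ is jointly affine in the $\pi$'s, so $\frac1n\sum_i\Phi_i=\Phi$.
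Call the data \emph{regular} if all keys and shares have norm at most $2$.

\begin{lemma}\label{lem:chain}
There is a universal $c_1\ge1$ such that, for regular data:
(a) $\Phi(0)-\inf\Phi\le c_1S$;
(b) each $\Phi_i$ is $c_1\sqrt m$-smooth;
(c) $\|\nabla\Phi(z)\|\ge1/40$ unless $z$ touches the last key.
\end{lemma}

\begin{proof}
(a) We have $0\le\pi\le20$, so induction gives $0\le\alpha\le1$ and $-D_\ell\le F\le0$ at level $\ell$.
Since $D_{2j+2}=2D_{2j}+O(2^{j/2})$, we have $D_\ell=O(r_\ell^2)$.
At the top level this is $O(S)$.

(b) In this part, $F$ denotes the version that appears in $\Phi_i$.
The substituted vectors have norm at most $4\sqrt m$.
So at level $0$ the function and its first two derivatives are $O(\sqrt m)$.
Because $F'$ and $F''$ enter \eqref{eq:rec} as a convex combination, the substitution changes values by $O(\sqrt m)$ at every level.
Hence $|F|=O(\sqrt m\,r_\ell^2)$ at level $\ell$.

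The function $\alpha'$ is a product of at most two $\beta$'s, from registers $\ell-1$ and $\ell-2$.
Its first two derivatives are therefore $O(1/r_\ell)$.
Write $\nabla_k$ for the gradient in $z_k$.
Differentiating \eqref{eq:rec} in the new register gives, for $k<\ell$,
\[
\|\nabla_\ell F\|=O(\sqrt m\,r_\ell),\qquad\|\nabla^2_{\ell\ell}F\|=O(\sqrt m),\qquad
\|\nabla^2_{k\ell}F\|=O\Big(\frac{1+\|\nabla_kF'\|+\|\nabla_kF''\|}{r_\ell}\Big).
\]
A first or second derivative in the older registers is a convex combination of those of $F'$ and $F''$, plus an $O(1)$ term from $\alpha'$.
That term is zero unless all registers involved lie in $\{\ell-2,\ell-1\}$.
So the bound on a derivative block grows at most twice after the block is created, each time by $O(1)$, and Hessian blocks with $|k-k'|>1$ never grow.
We obtain $\|\nabla_kF\|=O(\sqrt m\,r_k)$ at all levels, and then $\|\nabla^2_{kk'}F\|=O(\sqrt m\,2^{-|k-k'|/4})$.
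These block norms have row sums $O(\sqrt m)$, which bounds $\|\nabla^2F\|$.
Also $\|\nabla^2U_\ell\|\le1$.

(c) We prove by induction on $\ell$ that
\begin{equation}\label{eq:ns}
\|\nabla(F+U_\ell-\lambda\alpha)(z)\|\ge1/40\qquad\text{whenever $\lambda\ge0$ and $\alpha(z)<1$.}
\end{equation}
This implies (c), because at the top level $\alpha$ is the function $\beta$ of the last key.

Let $u$ be the key in register $\ell$, and put $y=z_\ell/r_\ell$ and $s=\|y-u\|$.
We first note that
\begin{equation}\label{eq:pull}
\big\|y-\nabla_y\pi+\mu(y-u)/s\big\|\ge1/40
\end{equation}
whenever $s\ge1/40$, $\mu\ge0$, and $\mu=0$ in case $s>1/10$.
Indeed, if $\|y\|\le4$, the vector equals $(1+\mu/s)(y-u)$.
If $\|y\|>4$, then $\mu=0$ and $\|\nabla_y\pi\|\le2$.

At level $0$, $\alpha<1$ forces $s>1/40$, and \eqref{eq:ns} is \eqref{eq:pull} with $\mu=-\lambda\phi'(s)$.
At level $\ell\ge1$ and for $s>0$, the gradient in $z_\ell$ is
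\[
y-(1-\beta)\alpha'\nabla_y\pi+\mu\frac{y-u}s,\qquad
\mu=-\psi'(s)-\frac{\phi'(s)}{r_\ell}\big(F'-r_\ell\pi\alpha'+H_\ell-F''+\lambda\alpha''\big).
\]
The last bracket is nonnegative by the choice of $H_\ell$, so $\mu\ge-\psi'(s)\ge0$.

\textbf{Case 1:} $s\le1/40$.
Then $\beta=1$ and $\alpha''<1$, so $\ell$ is odd.
The gradient in the older registers is that of $F''+U_{\ell-1}-\lambda\alpha''$, and the induction hypothesis applies.

\textbf{Case 2:} $1/40<s<1/20$.
The gradient in $z_\ell$ has norm at least $6-\|y\|-2>1$.

\textbf{Case 3:} $s\ge1/20$.
Then $\beta=0$.
If $\alpha'=1$, use \eqref{eq:pull}.
Otherwise the gradient in the older registers is that of $F'+U_{\ell-1}-\lambda'\alpha'$ with $\lambda'=r_\ell\pi\ge0$, and the induction hypothesis applies.
\end{proof}

\subsection{The Random Instance and Its Simulations}
Let $\kappa$ be the largest power of two that is at most $K/(120c_1)^2$.
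Take $\nu\ge1$ independent chains with distinct sizes $S\in[\kappa/\sqrt n,\kappa]$, and give the chain of size $S$ the parameter $m=m_S=(\kappa/S)^2$.
Place the chains on disjoint blocks $x^S$ of coordinates and set
\[
f_i(x)=\sum_S\frac{L\rho_S^2}{c_1\sqrt{m_S}}\,\Phi^S_i\big(x^S/\rho_S\big),\qquad\rho_S=\frac{120c_1}{L}\sqrt{\frac{m_S\,\epsilon}{\nu}} .
\]
A point $x$ touches a key of chain $S$ if $x^S/\rho_S$ does.

Suppose the data are regular.
By Lemma~\ref{lem:chain}, each $f_i$ is $L$-smooth, and the gap is at most $(120c_1)^2\kappa\epsilon/L\le\Delta$.
Call a chain \emph{finished} if the output touches its last key.
An unfinished chain contributes at least $9\epsilon/\nu$ to $\|\nabla f(x_{out})\|^2$.
So in a successful run more than half of the chains are finished.

A query $(i,x)$ \emph{exposes} the share of a key used by component $i$ if that key is the first of its chain, or if $x$ touches the preceding key.
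A sequential query algorithm \emph{guesses} a key if it touches the key, and the queries before its first touch expose at most half of the key's shares.

\begin{lemma}\label{lem:guess}
A deterministic sequential algorithm with at most $w_0$ queries guesses a given key of dimension $p'$ with probability at most $w_04^{-p'}$.
\end{lemma}

\begin{proof}
View $F$ as a polynomial in the functions $\beta,\omega,\pi$ of all keys.
By induction on \eqref{eq:rec}, $\alpha$ is divisible by the $\beta$ of the last key of its pair.
The same induction shows that every monomial containing the $\pi$ of a key, other than the first key, contains the $\beta$ of the preceding key.

Condition on the shares of all other keys.
Consider the modified oracle in which the functions $\beta$ and $\omega$ of the given key are replaced by zero.
Its answer depends on the given key only through the share that the query exposes, if there is one.
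The real and modified runs make the same queries up to and including the first touch.

In the modified run, given the history before a query, the unexposed shares are still independent with their original laws.
If at most half of the shares are exposed, the key is conditionally Gaussian with covariance $\sigma^2\Id/p'$ for some $\sigma^2\ge1/2$.
By \eqref{eq:ball}, the query then touches it with probability at most $4^{-p'}$.
Sum over the queries.
\end{proof}

Fix the random seed of the distributed algorithm, and treat its output as a query of worker $1$ in slot $T+1$.
The following \emph{simulations} are sequential algorithms that proceed slot by slot and make at most $N(T+1)$ queries.
\begin{itemize}
\item $\mathcal A_{t,w}$ runs all workers through phase $t-1$. It then runs only worker $w$, which receives no further messages.
\item For a blackboard algorithm and $\sigma\in\{0,1\}^{p_0}$, $\mathcal B_{t,w,\sigma}$ runs all workers through phase $t-1$. It then runs only $w$, reads all further bits of the board from $\sigma$, and stops if more bits are needed.
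\item For $\theta\in\{0,\dots,T+1\}^N$, $\mathcal D_\theta$ lets each worker $w$ take part only in the slots and phases numbered at most $\theta_w$.
\end{itemize}
Union bounds over these families handle adaptive schedules, including information conveyed by silence.

We may assume $T\le n+\sqrt nK$, since otherwise $T\ge T_{\min}/2$ and (ii)--(iv) are vacuous.
Let $c_2$ be a large universal constant.
We use two settings, each of which fits in dimension $d$ under the corresponding hypothesis of Theorem~\ref{thm:lower}.

\smallskip\noindent\textbf{Setting I.}
There is one chain, with $p=\lceil c_2\log(nNK)\rceil$ and $p_0=d-2p\log S\ge\max\{p,d/2\}$.
An outcome is \emph{bad} if the data are irregular, if some $\mathcal A$ guesses a key, or, for a blackboard algorithm, if some $\mathcal B$ guesses a main key.

\smallskip\noindent\textbf{Setting II.}
There are at most $\log K$ chains, with $p=p_0=\lceil c_2N\log(nNK)\rceil$.
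An outcome is \emph{bad} if the data are irregular or if some $\mathcal A$ or $\mathcal D$ guesses a key.

\smallskip
By \eqref{eq:tail} and Lemma~\ref{lem:guess}, the probability of a bad outcome in the two settings is at most
\[
(nNK)^{O(1)}\big(\mathrm e^{-p/2}+2^{p_0}4^{-p_0}\big)\qquad\text{and}\qquad(nNK)^{O(1)}\big(\mathrm e^{-p/2}+(T+2)^N4^{-p}\big),
\]
respectively. Both are below $0.1$ for large $c_2$.
With probability at least $0.45$ over the seed and the data, the data are regular and the run succeeds.
In each use below we can therefore \emph{fix an outcome that is successful and not bad}.

\subsection{Time, Rounds and Bits}
Suppose that a key is first touched in slot $t$, by worker $w$.
Since $\mathcal A_{t,w}$ does not guess it, one of its shares was exposed before slot $t$.
So the preceding key, if there is one, was touched in an earlier slot.
Hence the keys of a finished chain are all touched, and their first touches occur in strictly increasing slots.
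Setting I with $S=\kappa$ and $m=1$ gives
\begin{equation}\label{eq:time}
T+1\ge\kappa .
\end{equation}

Let $\Sigma$ be the set of powers of two $S$ such that
\[
\max\Big\{2,\frac\kappa{\sqrt n}\Big\}\le S\le\frac{\kappa^2}{16(T+1)} .
\]
By \eqref{eq:time}, these sizes are at most $\kappa$.
By \eqref{eq:K}, $|\Sigma|\ge\Lambda-c_3$ for a universal $c_3\ge1$.
For $S\in\Sigma$ put $b_S=4(T+1)/S$, and note that $b_S\le m_S/4$.

Consider a finished chain of size $S\in\Sigma$.
Let $t_1<\dots<t_S$ be the slots in which its main keys are first touched, and let $t_0=1$.
No share of main key $s$ is exposed before slot $t_{s-1}$.
For even $s$, call $[t_{s-2},t_s)$ a \emph{window}, and call it \emph{short} if its length is at most $b_S$.
The $S/2$ windows are disjoint and have total length at most $T$.
So at least $S/4$ of them are short.

\begin{lemma}\label{lem:rb}
If $\Sigma\ne\emptyset$, then $R=\Omega(K^2/T)$, and $B=\Omega(dK^2/T)$ for a blackboard algorithm.
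\end{lemma}

\begin{proof}
Use Setting I with $S=\max\Sigma=\Omega(K^2/T)$.
Take a short window $[t',t)=[t_{s-2},t_s)$, and let $w^*$ touch main key $s$ in slot $t$.

If nothing is sent in phases $t',\dots,t-1$, then $\mathcal A_{t',w^*}$ reproduces the queries of $w^*$ through slot $t$.
It touches main key $s$ after exposing at most $b_S\le m_S/4$ of its shares, which is a guess.
If at most $p_0$ bits are written in these phases, the same holds for $\mathcal B_{t',w^*,\sigma}$, where $\sigma$ starts with those bits.
So every short window contains a round and, in the blackboard model, more than $p_0\ge d/2$ bits.
\end{proof}

\subsection{Messages}
\begin{lemma}\label{lem:msg}
If $d\ge CN\log^3(nNK)$, then $M\ge|\Sigma|\kappa^2/(512(T+1))$.
\end{lemma}

\begin{proof}
Assume $\Sigma\ne\emptyset$, and use Setting II with one chain for each $S\in\Sigma$.
A \emph{contact} of a worker is a phase in which it sends or receives a message.
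Two consecutive contacts $a<a'$ of one worker form an \emph{interval} $\iota$.
It covers the slots $a+1,\dots,a'$ of that worker and has length $|\iota|=a'-a$.
There are at most $2M$ intervals.

Fix a finished chain of size $S$ and a short window $[t',t)=[t_{s-2},t_s)$.
Let $w^*$ touch main key $s$ in slot $t$.

\emph{Step 1: a worker must be informed before it can help.}
Suppose that $w$ exposes a share of main key $s$ in a slot $t''\in[t',t)$.
We claim that $w$ has a contact in $[t',t''-1]$.
If not, $\mathcal A_{t',w}$ reproduces this query, which touches the key preceding main key $s$.
This simulation guesses no key, so by then it has touched all earlier keys too.
In particular it has touched main key $s-1$, after exposing more than $m_S/2$ of that key's shares.
But none of those shares is exposed before slot $t'$, and $w$ has made at most $b_S\le m_S/4$ queries since.
This proves the claim.

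\emph{Step 2: enough of the help must be reported.}
For $w\ne w^*$, let $\theta_w$ be the last contact of $w$ that is at most $t-1$, or $0$ if there is none.
Let $\theta_{w^*}=t$.
In the real run, a worker $w\ne w^*$ sends nothing in phases $\theta_w+1,\dots,t-1$.
By induction on the steps, every worker still active in $\mathcal D_\theta$ has its real view up to slot $t$.
So $\mathcal D_\theta$ touches main key $s$ for the first time in slot $t$, and it must have exposed more than $m_S/2$ of that key's shares before.

These exposures occur in the window, and at most $m_S/4$ of them are due to $w^*$.
Any other one is made by a worker $w$ in a slot $t''\le\theta_w\le t-1$.
By Step 1, this slot is covered by an interval of $w$ with both ends in $[t',t)$.
Thus the intervals inside the window have total length at least $m_S/4$, and each has length at most $b_S$.

\emph{Step 3: summing over scales.}
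There are at least $S/4$ short windows, and they are disjoint. Hence
\[
\sum_{\iota:\,|\iota|\le b_S}\frac{|\iota|}{b_S}\ge\frac{Sm_S}{16\,b_S}=\frac{\kappa^2}{64(T+1)} .
\]
Sum this over the finished chains, of which there are at least $|\Sigma|/2$.
The numbers $b_S$ are distinct terms of a geometric progression of ratio $2$, so each interval contributes at most $2$ in total.
Therefore $4M\ge|\Sigma|\kappa^2/(128(T+1))$.
\end{proof}

\subsection{The Cost of One Pass over the Data}
The terms proportional to $n/T$ come from additive secret sharing.
The averaging over an index below is in the spirit of symmetrization \cite{phillips}.

\begin{lemma}\label{lem:pass}
Let $T\le n/10$. Then $R\ge1$, and $B\ge dn/(10T)$ for a blackboard algorithm.
If $d\ge CN\log^3(nNK)$, then also $M\ge n/(2T)$.
\end{lemma}

\begin{proof}
Draw $a_1,\dots,a_n\in\R^d$, with average $\bar a$, from the density proportional to
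\[
\exp\Big(-\frac d2\|\bar a\|^2-\frac d{2n^2}\sum_i\|a_i\|^2\Big).
\]
Then $\bar a$ is a centered Gaussian with covariance $\Id/(d+d/n)$.
Given $a_{-i}=(a_k)_{k\ne i}$, it is Gaussian with covariance $\Id/(2d)$.

Let $f_i(x)=\frac L2\|x\|^2-L\rho\langle a_i,x\rangle$ with $\rho=\sqrt{200\epsilon}/L$.
If $\|\bar a\|\le2$, the gap is at most $400\epsilon/L\le\Delta$.
By \eqref{eq:tail}, the event $\mathcal E$ that $\|\bar a\|\le2$ and the run succeeds has probability at least $0.45$.
Success means $\|x_{out}/\rho-\bar a\|\le1/10$.
By \eqref{eq:ball}, a point computed from the seed and $a_{-i}$ achieves this with probability at most $4^{-d}$.

Suppose $(M+1)T<n$.
On $\mathcal E$, let $A$ consist of worker $1$ and all workers that ever send a message.
These workers miss some index $i$, and running them alone produces the same output from $a_{-i}$.
A union bound over $A$ and $i$ gives $\Pr(\mathcal E)\le n2^N4^{-d}$.
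This is a contradiction under the stronger condition on $d$, so $M\ge n/T-1\ge n/(2T)$.
If $R=0$, then $A=\{1\}$ and the bound is $n4^{-d}$, which is a contradiction already under the weaker condition.

For a blackboard algorithm, suppose $TB\le nd/10$.
Let $B_i$ count the bits written by workers that have already queried index $i$.
Each bit is counted for at most $T$ indices, so $\sum_iB_i\le TB$ on $\mathcal E$.
Call $i$ \emph{light} if $B_i\le d$ and worker $1$ never queries $i$.
On $\mathcal E$, at least $0.8n$ indices are light.

For a light $i$, the output is determined by the seed, $a_{-i}$, and a string of $d$ bits: simulate each worker until it queries $i$, and read its later bits from the string.
So $\Pr(\mathcal E\text{ and $i$ is light})\le2^d4^{-d}$.
Averaging over $i$ gives $0.8\Pr(\mathcal E)\le2^{-d}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
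Let $T\le c(n+\sqrt nK)$, with $c$ sufficiently small.

\textbf{Case 1:} $K\ge\sqrt n$.
Then $\Lambda\ge\log(1/(2c))\ge2c_3$, so $|\Sigma|\ge\Lambda/2\ge1$.
Since $n\le K^2$, Lemmas~\ref{lem:rb} and \ref{lem:msg} give (ii)--(iv).

\textbf{Case 2:} $K<\sqrt n$.
Then $T\le n/10$, so Lemma~\ref{lem:pass} applies, and it gives (iii).
If $\Lambda\ge2c_3$, combining it with Lemmas~\ref{lem:rb} and \ref{lem:msg} gives (ii) and (iv).
Otherwise $K^2/T=O(1)$ and $K^2\Lambda=O(n)$, so Lemma~\ref{lem:pass} alone gives (ii) and (iv).

For (i), a single worker can simulate the whole algorithm in time $W$ with no rounds.
By (ii) with $N=1$, this forces $W>c(n+\sqrt nK)$.
The same bound holds for $NT$, since at most $NT$ queries are made.
Together with \eqref{eq:time}, this gives $T=\Omega(T_{\min})$.
Decreasing $c$ completes the proof.
\end{proof}

\end{document}
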